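# Multi-agent Policy Improvement beyond Markov Entanglement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large multi-agent systems are often controlled by *decomposed policy iteration*: each agent learns values from its own observations, and the policy is improved against these local values. Chen and Peng (2025) introduced Markov entanglement to explain when local values add up to the global value. We ask when they lead to good decisions.

The answer depends on a different structure. For continuous-time systems in which agents move one at a time, a greedy step on local temporal-difference (TD) values never hurts the agent who takes it *if and only if* the interaction is *balanced*, in the sense of queueing networks. Balanced systems can have decomposition error linear in the number $N$ of agents. Conversely, decomposed policy iteration can be stuck at an arbitrarily bad policy whose entanglement vanishes.

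We then consider any weakly-coupled MDP in which $N$ identical agents can wait for $m$ shared resources. Under a fixed sharing rule, softmax decomposed policy iteration converges globally, for every $N$. In zone-based ride-hailing its limit earns at least $N/(2N-1)$ of the optimal centralized revenue, and this is tight. Giving waiting time a larger weight in the TD update raises the guarantee, for the whole class, to $1/(1+\sqrt{m/N}+m/N)$. No global attractor or non-degeneracy condition is needed.

## 1. Introduction

The usual reason to evaluate a policy is to improve it. With one agent this is safe: acting greedily on the current Q-values never lowers the reward, and repeating the step reaches an optimum (Howard 1960). With $N$ agents the global Q-value is too large to learn, so it is replaced by

$$Q(\mathbf s,\mathbf a)\approx\sum_{i=1}^N Q_i(s_i,a_i),$$

where $Q_i$ is fitted by TD learning on the observations of agent $i$ alone. Following Baek et al. (2023), we call improvement against such values *decomposed policy iteration*. It underlies the dispatch systems of DiDi (Xu et al. 2018, Qin et al. 2020) and Lyft (Azagirre et al. 2024).

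Motivated by these systems, Chen and Peng (2025) developed a theory of the evaluation step. They showed that two agents admit exact value decomposition precisely when their transition matrix is separable, that is, not entangled. They also showed that index policies satisfying standard conditions have entanglement $O(1/\sqrt N)$ and decomposition error $O(\sqrt N)$.

That theory does not cover optimization. Local values are fitted to an environment that changes when the policy changes, and they omit an agent's effect on the others. It is therefore unclear when a greedy step helps, whether the iteration settles, and how much it loses.

### 1.1 This Paper

**A Sufficient and Necessary Condition.** Let $u_i(\mathbf s,s')$ be the rate at which agent $i$ can move to $s'$ when the joint state is $\mathbf s$.

> **Balanced interaction.** The agents are balanced if there are positive functions $b_i,\Psi_i,\Psi$ with
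> $$u_i(\mathbf s,s')=b_i(s_i,s')\,\frac{\Psi_i(\mathbf s_{-i})}{\Psi(\mathbf s)}.$$

This condition comes from the theory of product-form networks. We prove (Theorems 1 and 2, Proposition 1):

$$\text{balanced}\iff\text{a greedy step never lowers the agent's own reward},$$
$$\text{separable}\iff\text{a greedy step never lowers the total reward}.$$

Balance is much weaker than separability. Drivers who compete for the orders in their zone are balanced, yet their decomposition error can be a constant fraction of the global value.

**Global Convergence in Weakly-coupled MDPs.** Any weakly-coupled MDP whose agents can wait can be operated in a balanced way. Since the total reward need not increase along the iteration, we identify another objective that governs it:

$$F=\frac{\text{reward per action}}{\big\|y_0+y_1\xi_1+\dots+y_m\xi_m\big\|_{L^N}}.$$

Here $y_\ell$ is the load per action on resource $\ell$, and the $\xi_\ell$ are independent exponential variables. Local TD values satisfy an exact performance difference identity for $F$. This gives global convergence and an approximation ratio for every $N$ (Theorem 3).

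The proof also shows that waiting times act as Lagrange multipliers, and that the loss comes from valuing an hour of work as highly as an hour of waiting. One scalar weight corrects this (Theorem 4).

**Applications.** In the closed queueing model of ride-hailing, the algorithm is a softmax form of the dispatch rule used in practice. If drivers are idle a fraction $\iota$ of the time in the limit, it earns at least $1/(1+\iota)$ of the optimal centralized revenue, whatever the fleet size and the number of zones.

### 1.2 Other Related Work

The closest work on optimization is Baek et al. (2023). They study one step of decomposed policy iteration. They show that it can lower the reward, that it improves certain random policies, and that it has an approximation guarantee in a two-state model. We treat arbitrary local MDPs and the full iteration. Results for Markov potential games (Leonardos et al. 2022) assume a potential and use values of the global state.

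Balance and product-form distributions are classical (Kelly 1979, Whittle 1985). Bonald and Proutière (2002) show that balance characterizes insensitivity in processor-sharing networks. Theorem 2 is in that spirit, but it starts from a property of learning and does not assume that agents interact only through their speeds. Our sharing rule is a form of the store-and-forward allocation (Bonald and Proutière 2003), and Lemma 2 is a form of mean value analysis (Reiser and Lavenberg 1980). Kelly et al. (2009) relate queue lengths in such networks to Lagrange multipliers. Comte et al. (2025) use product forms to estimate the true policy gradient and prove local convergence.

For vehicle sharing with known demand, guarantees for static policies are due to Banerjee et al. (2022), Benjaafar and Shen (2023), and Elmachtoub and Shi (2026). Our policies are static in their sense, and we claim no novelty for the existence of good static policies in that special case. The new point is that local TD learning finds them, and does so in a much larger class. Near-optimal control by other methods includes backpressure (Kanoria and Qian 2024) and, for restless weakly-coupled MDPs, the work of Hong et al. (2026).

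Our regret inequality is the standard one for softmax policy iteration (Even-Dar et al. 2009). Turning it into an approximation ratio follows the pattern of smoothness arguments (Roughgarden 2015).

### 1.3 Notations

We write $\mathbf s=(s_1,\dots,s_N)$, and $\mathbf s_{-i}$ for the states of all agents except $i$. Throughout, $N\ge2$. For vectors, $\langle\cdot,\cdot\rangle$ is the inner product and $|x|$ is the sum of the entries of $x\ge0$. For a random variable $Y\ge0$, $\|Y\|_N=(\mathbb E Y^N)^{1/N}$.

## 2. Model

Agent $i$ has a finite state space $\mathcal S_i$ with at least two elements. An *interaction* is any collection of positive numbers $u_i(\mathbf s,s')$, for $s'\in\mathcal S_i\setminus\{s_i\}$.

A *control* of agent $i$ is a nonempty set $C_i\subseteq\mathcal S_i$ together with weights $\theta_i(s,s')\ge0$, whose support is a strongly connected graph on $C_i$. If $C_i$ is a single state, the agent is *parked*. Time is continuous, and agent $i$ jumps to $s'$ at rate

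$$\theta_i(s_i,s')\,u_i(\mathbf s,s').$$

The joint chain is irreducible on $\prod_iC_i$. Let $\mu$ be its stationary distribution and $\mu_i$ the marginal of agent $i$.

A *local MDP* of agent $i$ on $C_i$ has finitely many actions $a$, with weights $\theta^a(s,s')$, reward rates $r(s,a)$ and jump rewards $r(s,a,s')$. A policy $\pi(a\mid s)$ mixes the actions at every instant and gives the weights $\sum_a\pi(a\mid s)\theta^a(s,s')$. We require these weights to be a control for every policy. Performance is long-run average reward.

### 2.1 Local (Q-)value Functions

Local TD learning treats an agent's observations as a Markov chain. As in Chen and Peng (2025), we identify it with its limit, the solution of the marginalized Bellman equation (see also Singh et al. 1994). Define the *local rates*

$$\bar u_i(s,s')=\mathbb E_\mu\big[u_i(\mathbf s,s')\mid s_i=s\big].$$

The stationary flow of agent $i$ from $s$ to $s'$ is $\mu_i(s)\theta_i(s,s')\bar u_i(s,s')$. Hence $\mu_i$ is stationary for the rates $\theta_i\bar u_i$. The local Bellman equation is

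$$q(s,a)=r(s,a)+\sum_{s'}\theta^a(s,s')\,\bar u_i(s,s')\big[r(s,a,s')+V(s')-V(s)\big],\qquad \sum_a\pi(a\mid s)\,q(s,a)=g. \tag{1}$$

It determines $q$ and $g$, and it determines $V$ up to a constant. Averaging over $\mu_i$ shows that $g$ is the agent's true average reward. A *greedy step* replaces $\pi$ by a policy that maximizes $q(s,\cdot)$ at every $s$.

**Definition 1 (Improvement Property).** An interaction has the *improvement property* if a greedy step never lowers the average reward of the agent who takes it. This must hold for every agent, every local MDP and policy of that agent, and all controls of the others.

## 3. Exact Policy Improvement

**Definition 2 (Balance).** An interaction is *balanced* if $u_i(\mathbf s,s')=b_i(s_i,s')\Psi_i(\mathbf s_{-i})/\Psi(\mathbf s)$ for some positive functions $b_i,\Psi_i,\Psi$.

**Theorem 1.** *Suppose the interaction is balanced. Let $x_i$ be the stationary distribution of the rates $\theta_ib_i$ on $C_i$. Then*

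$$\mu(\mathbf s)\propto\Psi(\mathbf s)\prod_i x_i(s_i),\tag{2}$$

*the local rates $\bar u_i$ do not depend on agent $i$'s own control, and the improvement property holds.*

The product form (2) is classical. Its consequence for learning is that an agent's local model stays correct when that agent changes its policy.

### 3.1 An Illustrative Example of Balance and Entanglement

**Example 1 (Two Zones).** There are $N$ drivers and two zones. Each zone receives orders at rate $N$. An order takes a uniformly random driver in that zone, if there is one, to the other zone. With $n_\ell$ drivers in zone $\ell$ we have $u_i=N/n_{s_i}$, which is balanced with $\Psi=n_1!\,n_2!$. By (2), $n_1$ is uniform on $\{0,\dots,N\}$, and the local rate is $c=2N/(N+1)$.

Pay $1$ for each trip out of zone 1 and, for this example only, discount at rate $1$. The global value is at most $N$ and has mean $N^2/(N+1)$. The local values satisfy $V(1)+V(2)=c$ and $V(1)-V(2)=c/(1+2c)$, so

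$$\sum_iV(s_i)=\frac{N^2}{N+1}+\Big(n_1-\frac N2\Big)\frac{c}{1+2c}.$$

The mean absolute decomposition error under $\mu$ is therefore $N/10+O(1)$. Evaluation is off by about ten percent however large the fleet is, yet Theorem 1 applies exactly.

### 3.2 Proof of Sufficiency

Under the measure in (2), the flow from $\mathbf s$ to $(s',\mathbf s_{-i})$ is proportional to

$$\Psi_i(\mathbf s_{-i})\prod_{j\ne i}x_j(s_j)\cdot x_i(s_i)\,\theta_i(s_i,s')\,b_i(s_i,s').$$

For fixed $i$ and $\mathbf s_{-i}$, these flows are conserved at each state, by the definition of $x_i$. Summing over $i$ proves (2). It follows that

$$\bar u_i(s,s')=b_i(s,s')\,\frac{\sum_{\mathbf s_{-i}}\Psi_i(\mathbf s_{-i})\prod_{j\neq i}x_j(s_j)}{\sum_{\mathbf s_{-i}}\Psi(s,\mathbf s_{-i})\prod_{j\ne i}x_j(s_j)},$$

which does not involve $\theta_i$.

Now let agent $i$ switch from $\pi$ to any $\pi'$, with new marginal $\mu_i'$ and new reward $g'$. The local rates are unchanged. If we average $q$ against $\mu_i'(s)\pi'(a\mid s)$, the terms in $V$ cancel by stationarity, leaving

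$$g'=\sum_s\mu_i'(s)\sum_a\pi'(a\mid s)\,q(s,a).\tag{3}$$

For a greedy $\pi'$, every inner sum is at least $g$. ∎

**Corollary 1.** *Suppose the interaction is balanced. Let each agent have its own local MDP with at least two states, zero reward rates and positive jump rewards. Start from deterministic policies, and let agents take greedy steps one at a time, keeping the current action in case of ties. Then only finitely many steps change a policy. When no step does, the local policies form a Nash equilibrium.*

*Proof.* By the flow formula above, agent $i$ earns $g_i=R_iG_i/G$. Here $G$ is the normalizing constant in (2), $R_i>0$ depends only on agent $i$'s policy, and $G_i$ depends only on the other policies. A change in agent $i$'s policy thus multiplies $g_i$ and $\prod_jR_j/G$ by the same factor. By (3), that factor exceeds one for a greedy step that changes the policy. So no profile of policies repeats. The last claim also follows from (3). ∎

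## 4. Necessary Condition for Exact Policy Improvement

The interactions of Section 2 are arbitrary: other agents may affect both how fast an agent moves and where it goes. Nevertheless, balance is the only way to obtain the improvement property.

**Theorem 2.** *An interaction with the improvement property is balanced.*

### 4.1 Proof Sketch of Necessity

The full proof is in Appendix A.

**Step 1: Invariance.** If an agent's local rates depended on its own speed, a suitable reward would make a greedy step arbitrarily harmful. So they are the same as when the agent moves infinitely slowly.

**Step 2: Short cycles.** We let one agent travel around a cycle while a second alternates between two states. Cycles of length two force Kolmogorov's criterion on every square of joint states. Cycles of length three show that the others can affect only the agent's speed. Together these facts give $\Psi$.

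### 4.2 Comparisons with Markov Entanglement

Call an interaction *separable* if each $u_i$ depends on $\mathbf s$ only through $s_i$. This holds exactly when, for all controls, the uniformized transition matrix is separable in the sense of Chen and Peng. In one direction, for a large uniformization rate, that matrix is an average of $N$ tensor products. In the other, a separable matrix makes the law of each agent's next state depend only on its own state.

**Proposition 1.** *Greedy steps of single agents never lower the total reward, for all local MDPs and policies, if and only if the interaction is separable.*

*Proof.* A separable interaction is balanced, and one agent's step does not affect the others. This proves one direction.

For the converse, giving the other agents zero rewards and applying Theorem 2 shows that the interaction is balanced. Fix $i\ne j$, park the remaining agents, and give $j$ a control with full support. Let $\theta^0,\theta^1$ be two controls of $i$ with full support, viewed as actions with reward rates $0$ and $1$. A greedy step switches from $\theta^0$ to $\theta^1$.

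Agent $j$'s rewards are arbitrary, so this switch cannot change its marginal or its flows. Hence it does not change $\bar u_j$. Now slow down agent $i$'s exits from a state $s$. By (2), $\bar u_j$ tends to $u_j$ evaluated at $s_i=s$. So $u_j$ does not depend on $s_i$. ∎

Example 1 shows that small entanglement is not necessary for policy improvement. It is also not sufficient for good decisions.

**Proposition 2.** *For every $\varepsilon\in(0,1)$ there are a discounted two-state restless bandit and an index policy with entanglement $O(1/\sqrt N)$ such that, for all large $N$ divisible by four, the policy is greedy for the sum of its own local Q-values. Its average reward is at most $2\varepsilon+o(1)$ times the optimum.*

The proof is in Appendix C.

## 5. Decomposed Policy Iteration in Weakly-coupled MDPs

We now let all agents update simultaneously and compare their total reward with the centralized optimum.

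**Definition 3 (Weakly-coupled MDP with Waiting).** There are $N$ identical agents and $m\ge1$ shared resources. Each agent has a finite state space $\mathcal S$ and at most $|\mathcal A|$ actions per state. A pair $z=(s,a)$ has a transition law $P(\cdot\mid z)$, a reward $r(z)\ge0$, and a nonzero work vector $(d_0(z),\dots,d_m(z))\ge0$.

At each instant a planner chooses rates $\nu_i(a)\ge0$. At rate $\nu_i(a)$, agent $i$ completes action $a$, collects its reward and moves according to $P$. The constraints are

$$\sum_a\nu_i(a)\,d_0(s_i,a)\le1\quad(1\le i\le N),\qquad \sum_{i,a}\nu_i(a)\,d_\ell(s_i,a)\le1\quad(1\le\ell\le m).\tag{4}$$

We assume that $r\not\equiv0$ and that the uniformly random policy is irreducible on $\mathcal S$.

Thus $d_0$ is the agent's own time, and $d_1,\dots,d_m$ are demands on shared resources. An agent that is not served stays where it is. This is the difference from restless models such as the one in Proposition 2.

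Let $\mathrm{OPT}$ be the supremum of the long-run average total reward over all initial states and all planners, who may know the model and the entire history. Let $\kappa$ be the largest feasible value of the sum of all left-hand sides in (4). It counts how many resources can be busy at once, and $\kappa\le N+m$.

### 5.1 A Balanced Sharing Rule

On entering a state, an agent draws an action from a common local policy $\pi$ and keeps it until completion. Let $\xi_0=1$, let $\xi_1,\dots,\xi_m$ be independent exponential variables of mean one, and put $D(z)=\sum_{\ell=0}^md_\ell(z)\xi_\ell$. When the agents hold the pairs $\mathbf z$, agent $i$ is served at rate

$$v_i(\mathbf z)=\frac{\mathbb E\prod_{j\ne i}D(z_j)}{\mathbb E\prod_{j}D(z_j)}.\tag{5}$$

The rule does not use $r$, $P$ or $\pi$. If every action needs a single resource, then $\mathbb E\xi_\ell^n=n!$ shows that (5) simply divides each shared resource equally among the agents waiting for it.

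**Lemma 1.** *The rule (5) is balanced and satisfies (4).*

*Proof.* Balance is immediate, with the pairs $z$ as local states. Since $D(z_i)\ge d_0(z_i)$, we have $v_id_0(z_i)\le1$. For a polynomial $f$ and $\ell\ge1$, integration by parts gives

$$\mathbb E\,\partial_\ell f=\mathbb Ef-\mathbb E\big[f|_{\xi_\ell=0}\big].\tag{6}$$

With $f=\prod_jD(z_j)$ this yields $\sum_iv_id_\ell(z_i)=\mathbb E\,\partial_\ell f/\mathbb Ef\le1$. ∎

For a policy $\pi$ with full support, we use three stationary quantities:

- $J(\pi)$ is the total reward rate.
- $\tau(z)=1/\mathbb E_\mu[v_i\mid z_i=z]$ is the mean time needed to complete $z$.
- $\iota(\pi)=1-\mathbb E_\mu[v_id_0(z_i)]\in[0,1]$ is the fraction of an agent's time spent waiting.

Given a weight $w\ge1$, set $\tau_w=d_0+w(\tau-d_0)$. This counts waiting time $w$ times.

> **Algorithm 1 (Softmax Decomposed Policy Iteration).** Start from a policy $\pi_0$ with full support. For $k=0,1,\dots$:
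>
> 1. Run $\pi_k$ under (5). From local observations, fit the solution $(g_k,Q_k)$ of
> $$Q(z)=r(z)-g\,\tau_w(z)+\sum_{s'}P(s'\mid z)V(s'),\qquad V(s)=\sum_a\pi_k(a\mid s)Q(s,a).\tag{7}$$
> 2. Set $\pi_{k+1}(a\mid s)\propto\pi_k(a\mid s)\exp\big(\eta_kQ_k(s,a)\big)$.

For $w=1$, (7) is the marginalized Bellman equation of the state-action chain, so step 1 is ordinary local TD learning. For general $w$, when $z$ takes time $t$ and is followed by $z'$, the TD error is

$$r(z)-g\,\big[d_0(z)+w\,(t-d_0(z))\big]+Q(z')-Q(z).$$

### 5.2 Global Convergence

Let $B_k=\max_{s,a,a'}|Q_k(s,a)-Q_k(s,a')|$ and $T_k=\sum_{j<k}\eta_j$.

**Theorem 3.** *Run Algorithm 1 with $w=1$ and $\eta_k=(1+B_k^2)^{-1}(1+T_k)^{-2}$. Then $J(\pi_k)$ and $\iota(\pi_k)$ converge. Their limits $J_\infty,\iota_\infty$ do not depend on $\pi_0$, and*

$$J_\infty\ \ge\ \frac{N}{\kappa+(N-1)\,\iota_\infty}\ \mathrm{OPT}.$$

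*In particular, $J_\infty/\mathrm{OPT}$ is at least:*

- *$N/(2N+m-1)$ in every instance;*
- *$N/(2N-1)$ if, at each state, all actions use only one and the same resource $\ell\in\{0,\dots,m\}$;*
- *$N/(N+m-1)$ if $d_0\equiv0$.*

The three cases follow from $\kappa\le N+m$, $\kappa\le N$ and $\kappa\le m$, respectively. None of the ratios depends on the local state space, on mixing, or on entanglement.

### 5.3 Near-optimality by Weighting the Wait

The factor two is a real loss, as Section 6 shows. The next theorem removes it. It also gives a rate and allows evaluation errors.

**Theorem 4.** *Run Algorithm 1 with weight $w\ge1$ for $K$ iterations from the uniform policy. In step 2, use estimates $\hat Q_k$ that are within $\varepsilon$ of a solution of (7) in every entry, and that vary by at most $B$ over the actions of any state. Take $\eta_k=B^{-1}\sqrt{8\log|\mathcal A|/K}$. Then*

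$$\frac1K\sum_{k<K}J(\pi_k)\ \ge\ \frac1{\rho_w}\left[\mathrm{OPT}-\Lambda\left(B\sqrt{\frac{\log|\mathcal A|}{2K}}+2\varepsilon\right)\right],\qquad \rho_w=\max\Big\{1+\frac{wm}N,\ 1+\frac mN+\frac1w\Big\},$$

*where $\Lambda$ is the largest total completion rate allowed by (4). For $w=1+\sqrt{N/m}$,*

$$\rho_w=1+\sqrt{m/N}+m/N.$$

Suppose that the local MDP is fixed, that shared capacities grow in proportion to $N$, and that some state is reached in a bounded expected number of steps under every policy. Then, for this $w$, we have $B=O(1)$ and $\Lambda=O(\mathrm{OPT})$ (Appendix B.4). The number of iterations needed for a given relative accuracy therefore does not grow with $N$.

### 5.4 Proof Sketch of Theorems 3 and 4

The proofs rest on two exact identities, which we prove here. The remaining steps are in Appendix B.

A *flow* is a nonzero vector $x\ge0$ on pairs with $\sum_ax(s',a)=\sum_zx(z)P(s'\mid z)$ for all $s'$. For a flow, define

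$$R=\langle x,r\rangle,\qquad y_\ell=\langle x,d_\ell\rangle,\qquad Y=\sum_zx(z)D(z)=\sum_{\ell=0}^my_\ell\xi_\ell,\qquad M_n=\mathbb EY^n,$$

and let $F(x)=R/\|Y\|_N$. The flow of a policy $\pi$ is the stationary distribution of the kernel $P(s'\mid z)\pi(a'\mid s')$ on pairs.

**Lemma 2 (Waiting Times Are Prices).** *Let $x$ be the flow of a policy with full support, and put $p_\ell=\mathbb E[\xi_\ell Y^{N-1}]/M_{N-1}$. Then*

$$J=NR\,\frac{M_{N-1}}{M_N},\qquad \iota=1-y_0\frac{M_{N-1}}{M_N},\qquad \tau(z)=d_0(z)+\sum_{\ell\ge1}p_\ell\,d_\ell(z).\tag{8}$$

*Moreover, $p_\ell\ge1$ and $\sum_{\ell\ge1}(p_\ell-1)\le(N-1)\iota$.*

*Proof.* Apply (2) with the pairs as local states. Transitions from a pair to itself do not affect stationarity. This gives

$$\mu(\mathbf z)=\frac{1}{M_N}\prod_jx(z_j)\ \mathbb E\prod_jD(z_j).$$

An agent therefore holds $z$ with probability $x(z)\,\mathbb E[D(z)Y^{N-1}]/M_N$, and completes $z$ at rate $x(z)M_{N-1}/M_N$. The three formulas in (8) follow.

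For $\ell\ge1$, applying (6) to $\xi_\ell Y^{N-1}$ gives

$$p_\ell-1=(N-1)\,y_\ell\,\frac{\mathbb E[\xi_\ell Y^{N-2}]}{M_{N-1}}\ge0.$$

The sum over $\ell\ge1$ equals $(N-1)(1-y_0M_{N-2}/M_{N-1})$. By Cauchy–Schwarz, $M_{N-2}/M_{N-1}\ge M_{N-1}/M_N$, which proves the last claim. ∎

Substituting (8) into (7) shows that local TD evaluates a Lagrangian relaxation of the kind introduced by Whittle (1988), with multiplier $gwp_\ell$ on resource $\ell$. The algorithm never computes these multipliers.

**Lemma 3 (Performance Difference).** *Let $x$ be the flow of a policy with full support. Let $(g,Q)$ solve (7) for this policy, and put $A(s,a)=Q(s,a)-V(s)$. For every flow $x'$,*

$$\langle x',A\rangle=\langle x',r\rangle-g\,\langle x',\tau_w\rangle,\qquad g=\frac{J}{N\,(1+(w-1)\iota)}.\tag{9}$$

*If $w=1$ and $Y'$ is the variable associated with $x'$, then*

$$\langle x',A\rangle=\|Y'\|_N\,\big[F(x')-c(x',x)F(x)\big],\qquad c(x',x)=\frac{\mathbb E[Y'Y^{N-1}]}{\|Y'\|_N\|Y\|_N^{N-1}}\in(0,1].\tag{10}$$

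*Proof.* Sum (7) against $x'$. The flow equations cancel the terms in $V$, which gives the first identity in (9).

For $x'=x$ the left side is zero, so $g=R/\langle x,\tau_w\rangle$. By (8), $\langle x,\tau\rangle=M_N/M_{N-1}$ and $\langle x,d_0\rangle=(1-\iota)\langle x,\tau\rangle$. This gives the formula for $g$.

For $w=1$, (8) gives $g\langle x',\tau\rangle=R\,\mathbb E[Y'Y^{N-1}]/M_N$, which is (10). Hölder's inequality gives $c\le1$. ∎

Since $c\le1$, a policy with no positive local advantage maximizes $F$ globally. Since $1-c$ is of second order in the step size, $F$ increases along the iteration up to summable errors. Finally, evaluating (9) at the flow of an optimal planner and applying Lemma 2 gives the approximation ratios.

## 6. Applications to Ride-hailing

### 6.1 Zone-based Dispatch

There are $N$ drivers and $m$ zones. Orders of type $o$ arrive as a Poisson process of rate $\lambda_o$. Each type has an origin, a destination, a fare $r_o>0$, and an exponential trip time of mean $t_o\ge0$. An order is either served at once by an idle driver in its origin zone or lost. We assume that the graph of order types on the zones is strongly connected.

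This is an instance of Definition 3. Let $\bar\lambda_\ell$ be the total order rate at zone $\ell$.

- An idle driver at $\ell$ chooses a set $O$ of order types to accept. The action needs work $1/\bar\lambda_\ell$ from resource $\ell$. On completion, type $o$ is drawn with probability $\lambda_o/\bar\lambda_\ell$ and is served if $o\in O$. The reward is the expected fare.
- A driver on a trip of type $o$ has one action, with $d_0=t_o$. This state is omitted if $t_o=0$.

Every centralized dispatcher is a planner in the sense of (4). Rule (5) offers each order to a random idle driver in its zone.

By (7), up to a term that does not depend on $O$,

$$Q(\ell,O)=\sum_{o\in O}\frac{\lambda_o}{\bar\lambda_\ell}\Delta_o,\qquad \Delta_o=r_o-g\,t_o+V(\text{destination})-V(\text{origin}).$$

The score $\Delta_o$ is the average-reward form of the matching weight of Xu et al. (2018). Starting from the uniform policy, Algorithm 1 keeps one acceptance probability per order type and adds a multiple of $\Delta_o$ to its log-odds.

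**Corollary 2.** *In zone-based dispatch, the limit in Theorem 3 satisfies*

$$J_\infty\ \ge\ \frac{N}{N+(N-1)\iota_\infty}\,\mathrm{OPT}\ \ge\ \frac{N}{2N-1}\,\mathrm{OPT}.$$

*For every $N$, the constant $N/(2N-1)$ is best possible for this algorithm.*

*Proof.* Each state uses one resource, so $\kappa\le N$.

For tightness, take one zone. Short orders have rate $1$, fare $1$ and duration $0$. Long orders have rate $L$, fare $1/N$ and mean duration $1$. Scale a flow so that $y_1=1$, and let $t$ be its rate of long trips. Then $Y=t+\xi_1$ and $R\le1+t/N$. By Hölder's inequality,

$$\|t+\xi_1\|_N\ge\frac{\mathbb E[(t+\xi_1)\xi_1^{N-1}]}{\|\xi_1\|_N^{N-1}}=\Big(1+\frac tN\Big)\|\xi_1\|_N.$$

So accepting exactly the short orders maximizes $F$, and $J_\infty=1$ by Step 4 of Appendix B.2.

A dispatcher can instead accept every short order, and accept a long order whenever at least two drivers are idle. As $L\to\infty$, its revenue tends to $1+(N-1)/N$. ∎

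The first bound uses only the observed idle time. For example, if drivers are idle a quarter of the time in the limit, the platform earns at least 80% of the optimum.

### 6.2 Pickups from Other Zones

To allow pickups from other zones, make each order type a resource, and let an idle driver choose which reachable type to wait for. Then $\mathrm{OPT}$ includes every dispatcher that assigns each arriving order to any compatible idle driver. Theorems 3 and 4 apply, with $m$ equal to the number of order types, whenever the resulting local MDP is irreducible under the uniform policy.

## 7. Conclusion

Separability determines when local values are correct, and balance determines when an agent can safely act on them. In weakly-coupled MDPs with waiting, balance is available by design. Decomposed policy iteration then converges globally, and one weight makes it near-optimal when $N$ is large relative to $m$.

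The approximation guarantees concern identical agents, stationary dynamics and the sharing rule (5). They do not cover algorithms that use state-dependent batch matching across zones, and we have not bounded the number of samples needed in the evaluation step. Both are natural next questions.

## Appendix A. Proof of Theorem 2

Assume the improvement property.

**Step 1: Local rates are invariant.** Fix the controls of all agents except $i$. Let $\theta^0,\theta^1$ be two controls of $i$ with the same support, and let $(s,s')$ be an edge of that support. Denote the local rates on this edge under $\theta^0$, $\theta^1$ and $(\theta^0+\theta^1)/2$ by $\bar u^0$, $\bar u^1$ and $\bar u$. We claim that $\bar u^0=\bar u^1$.

Form a local MDP with two actions, with weights $\theta^0$ and $\theta^1$. Action $0$ pays nothing. Action $1$ pays at rate $1$ in every state. In addition, for a real number $c$, action $1$ pays $c$ on the jump from $s$ to $s'$, and it is charged at rate $c\,\theta^1(s,s')\bar u$ in state $s$.

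Under the uniform policy, (1) is solved by $V=0$, $q(\cdot,0)=0$, $q(\cdot,1)=1$ and $g=1/2$. The greedy step selects action $1$ everywhere. If $\mu^1_i$ is the resulting marginal, the new reward is

$$1+c\,\mu_i^1(s)\,\theta^1(s,s')\,(\bar u^1-\bar u).$$

This is at least $1/2$ for every real $c$, so $\bar u^1=\bar u$. By symmetry, $\bar u^0=\bar u$.

**Step 2: A cycle lemma.** Fix $i\ne j$ and park the other agents at arbitrary states. Choose two states of $j$, label them $0$ and $1$, and let $j$ move between them with weight one. Write $u_i^e(s,s')$ for the rate of $i$ when $j$ is in state $e$. Write $u_j^{01}(s)$ and $u_j^{10}(s)$ for the rates of $j$ when $i$ is in state $s$. Define

$$h(s)=\frac{u_j^{01}(s)}{u_j^{10}(s)},\qquad f(s,s')=\frac{u_i^1(s,s')}{u_i^0(s,s')},\qquad \omega(s,s')=h(s)f(s,s').$$

**Lemma 4.** *Let $s^1,\dots,s^n$ be distinct states of agent $i$, with $n\ge2$ and indices taken modulo $n$. Put $\omega_t=\omega(s^t,s^{t+1})$. If the $\omega_t$ are not all equal, then $f(s^t,s^{t+1})=1$ at every $t$ where $\omega_t$ is largest or smallest.*

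*Proof.* Give each edge $(s^t,s^{t+1})$ weight $\epsilon>0$. Let

$$\alpha_t=\epsilon\,\mu(s^t,0)\,u_i^0(s^t,s^{t+1}),\qquad \beta_t=\epsilon\,\mu(s^t,1)\,u_i^1(s^t,s^{t+1}),\qquad o_t=\frac{\mu(s^t,1)}{\mu(s^t,0)}.$$

By stationarity, $\alpha_t+\beta_t$ does not depend on $t$, and

$$\beta_t-\beta_{t-1}=\mu(s^t,0)\,u_j^{01}(s^t)-\mu(s^t,1)\,u_j^{10}(s^t).\tag{11}$$

The first fact implies that each $\mu_i(s^t)$ is bounded below uniformly in $\epsilon$. The left side of (11) is $O(\epsilon)$, so $o_t\to h(s^t)$ as $\epsilon\to0$.

The local rate on edge $t$ is $(u_i^0+o_tu_i^1)/(1+o_t)$. By Step 1 it does not depend on $\epsilon$. It is strictly monotone in $o_t$ unless $f(s^t,s^{t+1})=1$. Hence, at $\epsilon=1$, for every $t$,

$$f(s^t,s^{t+1})=1\quad\text{or}\quad o_t=h(s^t).\tag{12}$$

Keep $\epsilon=1$ and let $\zeta_t=\beta_t/\alpha_t=o_tf(s^t,s^{t+1})$. Since $\alpha_t+\beta_t$ is constant, the left side of (11) has the sign of $\zeta_t-\zeta_{t-1}$. The right side has the sign of $h(s^t)-o_t$, which is the sign of $\omega_t-\zeta_t$. Therefore

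$$\zeta_t=(1-\lambda_t)\zeta_{t-1}+\lambda_t\omega_t\quad\text{for some }\lambda_t\in(0,1).$$

Substituting around the cycle expresses each $\zeta_t$ as a convex combination of $\omega_1,\dots,\omega_n$ with all weights positive. If these numbers are not all equal, $\zeta_t$ lies strictly between their minimum and maximum. At an extreme $t$ we thus have $\zeta_t\ne\omega_t$, that is, $o_t\ne h(s^t)$. Now (12) gives the claim. ∎

**Step 3: Cycles of length two.** We claim that

$$\omega(s,s')=\omega(s',s).\tag{13}$$

Written out, (13) reads

$$u_j^{01}(s)\,u_i^1(s,s')\,u_j^{10}(s')\,u_i^0(s',s)=u_i^0(s,s')\,u_j^{01}(s')\,u_i^1(s',s)\,u_j^{10}(s).$$

It says that the rates around the square $\{s,s'\}\times\{0,1\}$ have the same product in both directions. This condition is symmetric in the two agents.

Suppose it fails. Lemma 4 gives $f(s,s')=f(s',s)=1$. Lemma 4 with the agents exchanged shows that $u_j^{01}$ and $u_j^{10}$ each take the same value at $s$ and $s'$, so $h(s)=h(s')$. But then (13) holds, a contradiction.

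**Step 4: Cycles of length three.** Take three states of agent $i$. By (13), $\omega$ is a function of the undirected edges of their triangle. Suppose it is not constant.

Apply Lemma 4 in both orientations. On an edge where $\omega$ is largest or smallest, $f=1$ in both directions, so $\omega$ equals $h$ at both endpoints. A largest edge and a smallest edge share a vertex, so the two extreme values agree. This is a contradiction.

Hence $\omega$ is constant on each triangle, and $f(s,s')=\omega(s,s')/h(s)$ does not depend on $s'$. The same conclusion is trivial if $|\mathcal S_i|=2$.

**Step 5: Constructing $\Psi$.** The agent $j$, its two states, and the parked states were arbitrary. By Step 4, changing any one coordinate of $\mathbf s_{-i}$ multiplies all the rates $u_i(\mathbf s,\cdot)$ by a common factor. Thus

$$u_i(\mathbf s,s')=b_i(s_i,s')\,v_i(\mathbf s)$$

for positive functions $b_i$ and $v_i$.

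Put $U_i=\log v_i$. The factors $b_i$ and $b_j$ cancel in (13), leaving

$$[U_i(s',0)-U_i(s,0)]+[U_j(s',1)-U_j(s',0)]+[U_i(s,1)-U_i(s',1)]+[U_j(s,0)-U_j(s,1)]=0.$$

Monderer and Shapley (1996, Corollary 2.9) prove that this identity holds on all squares if and only if there is a function $\Phi$ such that $U_i-\Phi$ does not depend on $s_i$, for every $i$. Taking $\Psi=e^{-\Phi}$ and $\Psi_i=v_i\Psi$ proves balance. ∎

## Appendix B. Proofs of Theorems 3 and 4

Write $x_k,Y_k,A_k,J_k,\iota_k$ for the quantities associated with $\pi_k$.

### B.1 Two Preliminary Lemmas

**Lemma 5.** *There is a flow $x^*$ with $\langle x^*,r\rangle=\mathrm{OPT}$ and $|x^*|\le\Lambda$, whose loads satisfy $y_0^*\le N$, $y^*_\ell\le1$ for $\ell\ge1$, and $\sum_{\ell\ge0}y_\ell^*\le\kappa$.*

*Proof.* For a planner and a horizon $T$, count the expected completions of each pair by all agents and divide by $T$. By (4), this vector satisfies the stated inequalities. Here $\Lambda<\infty$ because every work vector is nonzero.

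The numbers of entries into and exits from a state differ by at most $N$, so the flow equations hold up to $N/T$. Take a limit point along planners and horizons $T\to\infty$ whose average rewards tend to $\mathrm{OPT}$. It is nonzero because $\mathrm{OPT}>0$. ∎

**Lemma 6.** *For every vector $x'\ge0$,*

$$\sum_{k<K}\eta_k\langle x',A_k\rangle\le\Big\langle x',\log\frac{\pi_K}{\pi_0}\Big\rangle+\frac{|x'|}8\sum_{k<K}\eta_k^2B_k^2.\tag{14}$$

*If the update uses estimates, the same holds with $A_k$ and $B_k$ computed from them.*

*Proof.* We have

$$\log\frac{\pi_{k+1}(a\mid s)}{\pi_k(a\mid s)}=\eta_kA_k(s,a)-\log\sum_{a'}\pi_k(a'\mid s)\,e^{\eta_kA_k(s,a')}.$$

Under $\pi_k(\cdot\mid s)$, the advantage has mean zero and range at most $B_k$. By Hoeffding's lemma, the last logarithm is at most $\eta_k^2B_k^2/8$. Sum over $k$ and against $x'$. ∎

### B.2 Proof of Theorem 3

The function $F$ is continuous and invariant under scaling, and the flows with $|x|=1$ form a compact set. So $F$ attains a maximum $F^\circ>0$ at some flow $x^\circ$.

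**Step 1: The step sizes.** Since $\eta_k\le1$, we have $1+T_{k+1}\le2(1+T_k)$. Hence

$$\sum_k\eta_k^2B_k^2\le\sum_k\frac{\eta_k}{(1+T_k)^2}\le2\sum_k\Big(\frac1{1+T_k}-\frac1{1+T_{k+1}}\Big)\le2.$$

In particular, for each fixed $x'$, the right side of (14) is bounded above uniformly in $K$.

We claim that $T_k\to\infty$. Suppose not. By (10), $\langle x_0,A_k\rangle\ge-\|Y_0\|_NF^\circ$. Then (14) with $x'=x_0$ shows that $\langle x_0,\log\pi_K\rangle$ is bounded below. Every entry of $x_0$ is positive, so the policies $\pi_K$ stay in a compact set of policies with full support.

The range $B_k$ is a continuous function of $\pi_k$ on this set, so it is bounded. Then $\eta_k$ is bounded away from zero, a contradiction.

**Step 2: $F(x_k)$ converges.** Exponential tilting raises the mean, so $\sum_a\pi_{k+1}(a\mid s)A_k(s,a)\ge0$ at every state. Thus $\langle x_{k+1},A_k\rangle\ge0$, and (10) gives

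$$F(x_{k+1})\ge c(x_{k+1},x_k)\,F(x_k).\tag{15}$$

We bound $c$ using an entrywise perturbation estimate (compare O'Cinneide 1993). The Markov chain tree theorem (Anantharam and Tsoucas 1989) says that the stationary probability of $s$ in an irreducible chain is proportional to a sum over spanning trees directed toward $s$. Each tree contributes the product of its transition probabilities.

Such a tree has one edge leaving each state other than $s$. So, up to a common normalization, $x(s,a)$ is a polynomial in $\pi$ with nonnegative coefficients, in which every monomial has exactly one factor from each state.

At each state, $\log(\pi_{k+1}/\pi_k)$ has range at most $\eta_kB_k$. Therefore $\log(x_{k+1}(z)/x_k(z))$ has range at most $\sigma_k=|\mathcal S|\eta_kB_k$ over $z$. The random variable $W=\log(Y_{k+1}/Y_k)$ also has range at most $\sigma_k$, because $Y_{k+1}/Y_k$ is a weighted average of the ratios $x_{k+1}(z)/x_k(z)$.

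Let $\tilde{\mathbb E}$ denote expectation under the density $Y_k^N/\mathbb EY_k^N$. Jensen's inequality and Hoeffding's lemma give

$$c(x_{k+1},x_k)=\frac{\tilde{\mathbb E}e^{W}}{(\tilde{\mathbb E}e^{NW})^{1/N}}\ge\frac{e^{\tilde{\mathbb E}W}}{e^{\tilde{\mathbb E}W+N\sigma_k^2/8}}\ge1-\frac{N\sigma_k^2}8.$$

By (15), $F(x_{k+1})\ge F(x_k)-F^\circ N\sigma_k^2/8$. These losses are summable by Step 1, and $F$ is bounded. So $F(x_k)$ converges.

**Step 3: The limit is $F^\circ$.** By (10),

$$\langle x^\circ,A_k\rangle\ge\|Y^\circ\|_N\big(F^\circ-F(x_k)\big).$$

By (14), $\sum_k\eta_k\big(F^\circ-F(x_k)\big)<\infty$. Since $\sum_k\eta_k=\infty$, the limit of $F(x_k)$ is $F^\circ$.

**Step 4: $J_k$ and $\iota_k$ converge.** Scale the maximizers of $F$ so that $R=1$. They then minimize $\|Y\|_N$ over the convex set of flows with $R=1$. The space $L^N$ is strictly convex for $N\ge2$, so all of them have the same $Y$, and hence the same loads $y$.

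By (8), $J$ and $\iota$ extend to continuous, scale-invariant functions of $(R,y)$. They therefore take the same values at all maximizers. Every limit point of $(x_k)$ is a maximizer by Step 3. So $J_k$ and $\iota_k$ converge to these common values, which do not depend on $\pi_0$.

**Step 5: The ratio.** By Lemmas 2 and 5, under $\pi_k$,

$$\langle x^*,\tau\rangle=\sum_{\ell\ge0}y_\ell^*+\sum_{\ell\ge1}(p_\ell-1)\,y_\ell^*\le\kappa+(N-1)\iota_k.$$

Thus (9) gives

$$\langle x^*,A_k\rangle\ge\mathrm{OPT}-\frac{\kappa+(N-1)\iota_k}{N}\,J_k.$$

The right side converges. If its limit were positive, $\sum_k\eta_k\langle x^*,A_k\rangle$ would diverge to $+\infty$, contradicting (14). ∎

### B.3 Proof of Theorem 4

By Lemmas 2 and 5, $\langle x^*,\tau_w\rangle\le N+w\sum_{\ell\ge1}p_\ell$. By Lemma 2 and (9),

$$g_k\Big(N+w\sum_{\ell\ge1}p_\ell\Big)\le J_k\,\frac{1+wm/N+w\iota_k}{1+(w-1)\iota_k}\le\rho_wJ_k.\tag{16}$$

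For the last inequality, the fraction is monotone in $\iota_k\in[0,1]$, and its values at the endpoints are the two terms defining $\rho_w$. Hence

$$\langle x^*,A_k\rangle\ge\mathrm{OPT}-\rho_wJ_k.$$

The estimated advantages differ from $A_k$ by at most $2\varepsilon$ in each entry. Apply Lemma 6 to them, with $x'=x^*$, the uniform $\pi_0$ and the constant step $\eta$. This gives

$$\mathrm{OPT}-\frac{\rho_w}{K}\sum_{k<K}J_k\le\Lambda\Big(\frac{\log|\mathcal A|}{\eta K}+\frac{\eta B^2}8+2\varepsilon\Big).$$

Substituting $\eta$ proves the bound. For $w=1+\sqrt{N/m}$, the first term in $\rho_w$ equals $1+m/N+\sqrt{m/N}$ and the second is smaller. ∎

### B.4 Dependence on the Number of Agents

Let $\delta=\max_z\max\{d_0(z)/N,\,d_1(z),\dots,d_m(z)\}$. By (8) and (16),

$$0\le g_k\tau_w(z)\le\delta\rho_w\,\mathrm{OPT}.$$

Suppose a fixed state is reached within $H$ expected steps, from every state and under every policy. Unrolling (7) until that state is reached shows that one may take

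$$B=2(H+1)\max\{\|r\|_\infty,\ \delta\rho_w\,\mathrm{OPT}\}+2\varepsilon.$$

Now fix the local MDP and let $d_\ell$ be proportional to $1/N$ for $\ell\ge1$. Then $\delta=O(1/N)$, $\Lambda=O(N)$ and $\mathrm{OPT}=O(N)$. Lemma 2 gives $\tau\le\delta(2N+m)=O(1)$, so the uniform policy already earns $\Omega(N)$. For $w=1+\sqrt{N/m}$, it follows that $B=O(1)$ and $\Lambda=O(\mathrm{OPT})$.

## Appendix C. Proof of Proposition 2

Time is discrete, and $N/4$ arms are pulled in each period. The states are $\mathsf H$ and $\mathsf L$. A pull pays $1$ in $\mathsf H$ and $\varepsilon$ in $\mathsf L$, and idling pays nothing. Set the discount factor to $\gamma=1-\varepsilon/4$, and let $\beta=(1-\gamma)(1-\varepsilon)/4$. An arm's next state is $\mathsf L$ with probability $\beta+\gamma$ if it is pulled in $\mathsf L$, and with probability $\beta$ otherwise.

**Entanglement.** Consider the index policy that gives priority to $\mathsf L$. The mean-field map for the fraction $\phi$ of arms in $\mathsf L$ is

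$$\phi\mapsto\beta+\gamma\min\{\phi,1/4\}.$$

It is a contraction with fixed point $\phi^*=(1-\varepsilon)/4$. At this point, arms in $\mathsf H$ are pulled with probability $p=\varepsilon/(3+\varepsilon)\in(0,1)$. The policy therefore has a uniform global attractor and is non-degenerate. For such index policies, Theorem 7 of Chen and Peng (2025) bounds each agent's entanglement, in the stationary-weighted agent-wise distance, by $O(1/\sqrt N)$.

**Greediness.** In stationarity,

$$\mathbb E|\phi-\phi^*|\le\gamma\,\mathbb E|\phi-\phi^*|+\frac1{2\sqrt N}.$$

So the marginal pull probabilities tend to $1$ in $\mathsf L$ and to $p$ in $\mathsf H$. Let $V$ be the local TD value, with Q-values obtained by one-step look-ahead. The difference $V(\mathsf L)-V(\mathsf H)$ tends to the solution $\Gamma$ of $\Gamma=\varepsilon-p+\gamma^2\Gamma$, and

$$\Gamma=\frac{\varepsilon-p}{1-\gamma^2}\ge\frac{2\varepsilon/3}{\varepsilon/2}=\frac43.$$

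Pulling raises the local Q-value by exactly $1$ in $\mathsf H$. In $\mathsf L$, the increase tends to $\varepsilon+\gamma^2\Gamma=p+\Gamma>1$. For large $N$, maximizing the sum of local Q-values therefore gives priority to $\mathsf L$ again.

**Reward.** The average reward per arm tends to $\varepsilon\phi^*+\varepsilon/4\le\varepsilon/2$.

Under any policy, the conditional mean of the next fraction in $\mathsf L$ is at most $\beta+1/4\le1/2$. So, with probability tending to one, at least $N/4$ arms are in $\mathsf H$ in any given period after the first. Giving priority to $\mathsf H$ thus earns $1/4-o(1)$ per arm. The ratio is at most $2\varepsilon+o(1)$. ∎
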